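# Learning a Representation System over the Largest Tractable Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prioritized default theory answers each query with the first default that applies, so its accuracy depends on how its $n$ defaults are ordered. Greiner and Schuurmans showed how to hill-climb, using $O(\epsilon^{-3}\log\frac{n}{\epsilon\delta})$ samples, to an ordering that none of $O(n^2)$ single moves improves by more than $\epsilon$. We strengthen this to a guarantee against at least $(a\log n)^n$ neighbors, for any constant $a$ and all large $n$. Our algorithm, WideAcc, runs in polynomial time and draws $O(\epsilon^{-2}\log^4\frac1\epsilon\,\log\frac{n}{\epsilon\delta})$ samples. With probability at least $1-\delta$, each of its steps increases expected accuracy and, for every $r$ at once, no neighbor that is $r$ moves away beats the final ordering by more than $\epsilon\sqrt r$. Three lower bounds complement this result. The tolerance is optimal at every distance, up to logarithms. No neighborhood of size $(\omega(\log n))^n$, whatever its shape, admits a polynomial-time learner under the non-uniform Exponential Time Hypothesis. Finally, unless NP = RP, WideAcc handles every hereditary family of transformations that admits such a learner.

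## 1 Introduction

A system that reasons with defaults must decide what to say when they disagree:

> A message from a known correspondent is normally safe. A message with an executable attachment is normally unsafe. Is an executable from a known correspondent safe?

One solution ranks the defaults and obeys the first that applies. We would like the ranking that is correct most often, but the distribution of queries is unknown, and finding the best ranking is NP-hard even when it is known.

Greiner and Schuurmans [GS94] therefore seek a local optimum. Their main theorem says that, with probability at least $1-\delta$, their OptAcc algorithm climbs through strictly improving orderings and stops where relocating *one* default gains at most $\epsilon$. This can leave almost everything to be gained. Section 2 describes an ordering of accuracy 1% that cannot be improved by relocating even $\Omega(n)$ defaults, although a simple rearrangement has accuracy 99%.

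This paper asks how much stronger the guarantee can be made while keeping polynomial time and a sample size logarithmic in $n$. Section 3 presents WideAcc, whose output competes with super-exponentially many rearrangements, with a tolerance that grows as the square root of the number of defaults relocated. Section 4 shows that the size of these neighborhoods, the range of shapes they cover, and the tolerance are each essentially the best possible. Proofs are in the appendices.

**Related Research:** Greiner's PALO [Gre96] extends OptAcc to general search spaces, and also evaluates each neighbor explicitly. Three other lines of work are close to ours.

(1) *Sample reuse.* The Ladder [BH15], the Shaky Ladder [Har17] and ShakyPrepend [ZHB26] reuse data across a series of improvements, the latter two at the rate $\tilde O(\epsilon^{-5/2})$. Gribelyuk et al. [GLL+26] recently showed that $k$ adaptive statistical queries can be answered from $\tilde O(\sqrt k/\epsilon+\epsilon^{-2})$ samples. We use their central device: a chain of samples in which adjacent members are reweighted toward each other, analyzed through a shared quadratic potential. We claim no novelty for that device, or for the exponent 2 in the case of single moves. Asking about each of our neighbors would make $k$ exponential. We instead test whole neighborhoods by exact optimization, keep one chain for each distance scale, and replace their privacy analysis with a transcript-counting argument of the kind used in [BH15, DFH+15].

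(2) *Large neighborhoods.* Exponential neighborhoods are well studied for known objectives; see [AEOP02, BS01, CPV02]. Deineko and Woeginger [DW00] investigate which ones can be searched efficiently for the traveling salesman and quadratic assignment problems. Our search routine is a standard restriction of the Held–Karp recursion [HK62, EO04]. Recent work studies how many permutations such a restriction can cover [ANW26, DK26]. Closest to our setting, Grüttemeier, Komusiewicz and Morawietz [GKM21] give algorithms and hardness results for four particular neighborhoods of variable orderings in Bayesian network learning. Our work differs in that *(i)* the objective is seen only through samples, and *(ii)* our computational lower bounds apply to all neighborhoods of a given size and to all hereditary families.

(3) *Combinatorial tools.* Using shattering to embed a hard problem in an arbitrary large range is an idea from mechanism design [PSS08]. The distinction between bounded and unbounded alternation in Theorem 3 is familiar from the enumeration of permutation classes [ALR05, Vat12].

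## 2 Framework

We recall the model of [GS94], then define our neighborhoods.

### 2.1 Prioritized Representation Systems

A system $\langle\mathcal F,\mathcal H,\Upsilon\rangle$ consists of facts $\mathcal F$, a set $\mathcal H$ of $n\ge2$ hypotheses (defaults), and an ordering $\Upsilon=\langle h_1,\dots,h_n\rangle$ of $\mathcal H$. A hypothesis $h$ *applies* to a query $q$ if $\mathcal F\cup\{h\}$ is consistent and yields an answer to $q$. The *verdict* $\nu(h,q)$ is $+1$ if that answer is right, $-1$ if it is wrong, and $0$ if $h$ does not apply. We call the computation of one verdict a *derivation*.

The score $c(\Upsilon,q)$ is $1$ if the first applicable hypothesis is right, $0$ if it is wrong, and $\frac12$ if none applies. The expected accuracy is
$$\mathrm C[\Upsilon]=E[c(\Upsilon,q)],$$
where $q$ follows an unknown distribution $P$ on a countable set. A *sample* is an independent query from $P$ together with its correct answer.

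Every finite table of verdicts arises from a propositional theory. Take an atom for each hypothesis and each query, and let every correct answer be `Yes`. Include the fact $h\Rightarrow q$ when $\nu(h,q)=1$, and $h\Rightarrow\neg q$ when $\nu(h,q)=-1$. Our examples and lower bounds therefore specify only verdicts.

### 2.2 Transformations and Neighborhoods

A *transformation* is a permutation $\tau$ of $[n]=\{1,\dots,n\}$, acting by
$$\tau(\langle h_1,\dots,h_n\rangle)=\langle h_{\tau(1)},\dots,h_{\tau(n)}\rangle .$$
A *move* removes one hypothesis and reinserts it elsewhere. Each of OptAcc's transformations is a move. Let $\|\tau\|<n$ be the least number of moves that produce $\tau$.

The *prefixes* of $\tau$ are the sets $\{\tau(1),\dots,\tau(t)\}$ for $0\le t\le n$. Let $\mathcal P$ be a collection of subsets of $[n]$ that includes the prefixes of the identity. We write $\mathcal T(\mathcal P)$ for the transformations whose prefixes all lie in $\mathcal P$.

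Our main example has parameters $w\ge2$ and $1\le b\le n$. Let $\mathcal P_{w,b}$ consist of the symmetric differences $U\triangle X$, where $U$ is a union of at most $w$ intervals and $X$ lies within $b$ consecutive positions. Then
$$|\mathcal P_{w,b}|\le (n+1)^{2w+1}2^b .$$
The neighborhood $\mathcal T_{w,b}=\mathcal T(\mathcal P_{w,b})$ contains:

- every sequence of at most $w-1$ moves;
- any number of moves, block moves and reversals performed in disjoint stretches of the ordering;
- every way of cutting the ordering into $w$ stretches and interleaving them;
- every way of cutting it into stretches of length at most $b$ and permuting each arbitrarily.

Write $n=kb+r$ with $0\le r<b$. Since $b!\ge(b/e)^b$ and $r!\ge b^re^{-b}$, the last item gives
$$|\mathcal T_{w,b}|\ \ge\ (b!)^k\,r!\ \ge\ (b/e^2)^n. \tag{1}$$
Thus, for any constant $a$ and all large $n$, polynomially many prefixes support at least $(a\log n)^n$ neighbors.

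To see what these neighbors add, let $\Upsilon_0=\langle z,a_1,b_1,\dots,a_d,b_d\rangle$. On a query $q_0$ of probability $t/(t+d)$, hypothesis $z$ is right and all others are wrong. For each $i\in[d]$, on a query $q_i$ of probability $1/(t+d)$, hypothesis $b_i$ is right, $a_i$ and $z$ are wrong, and no other applies.

Every ordering that begins with $z$ has accuracy $t/(t+d)$. Any other ordering loses $q_0$, and it wins $q_i$ only if $a_i$ or $b_i$ has been moved. So no $t$ moves improve $\Upsilon_0$. However, $\langle b_1,a_1,\dots,b_d,a_d,z\rangle$ is a $\mathcal T_{2,1}$-neighbor with accuracy $d/(t+d)$. Taking $d=99t$ gives the figures in the introduction.

## 3 The WideAcc Algorithm

This section describes WideAcc, gives its code, and states the main theorem.

A distant neighbor is one of many more candidates than a nearby one, so it needs a larger margin of error. WideAcc therefore sorts transformations into scales. A *run* of $\tau$ is a maximal stretch of the sequence $\tau(1),\dots,\tau(n)$ of the form $i,i+1,\dots,j$. For $s=0,\dots,s^*$, where $s^*=\lceil\log_4\min(n,\epsilon^{-2})\rceil$, put
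$$\mathcal T_s=\{\tau\in\mathcal T(\mathcal P):\ \tau\text{ has at most }4^{s+1}\text{ runs}\},\qquad \epsilon_s=2^{s-1}\epsilon<1 .$$
The remaining parameters are
$$J=\lceil\log_2\tfrac1\epsilon\rceil+4,\qquad \theta_s=\frac{\epsilon_s}{4(J+1)},\qquad T=\lceil 16/\epsilon\rceil,\qquad B=(s^*+1)(J+1),$$
$$\Lambda=\ln\frac{48\,nTB}{\delta},\qquad m=\left\lceil\frac{12288\,(J+1)^2\Lambda}{\epsilon^2}\right\rceil .$$

Each scale has its own batches $S_{s,0},\dots,S_{s,J}$, of $m$ samples each. Batch $S_{s,j}$ carries a correction function $g_{s,j}$ on queries, initially zero. It estimates the mean of a function $u$ by
$$\mu_{s,j}(u)=\operatorname{avg}_{S_{s,j}}(u)-\operatorname{Cov}_{S_{s,j}}(g_{s,j},u).$$
Here averages and covariances refer to a uniformly chosen entry of the batch. The functions to be estimated are the gains over the current ordering $\Upsilon$:
$$u_\tau(q)=c(\tau(\Upsilon),q)-c(\Upsilon,q)\ \in[-1,1].$$

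Batch $0$ chooses the climbs, and so becomes biased. When adjacent batches disagree about some neighbor, a *repair* moves their estimates toward each other, as in [GLL+26]. With high probability the repairs never reach batch $J$, which then certifies the whole chain.

---

**Algorithm** WideAcc$(\langle\mathcal F,\mathcal H,\Upsilon_0\rangle,\mathcal P,\epsilon,\delta)$

Draw the $B$ batches. Set $\Upsilon\leftarrow\Upsilon_0$ and every $g_{s,j}\leftarrow0$.

**For** round $1,\dots,T$: run the tests below in a fixed order, with all repair tests first. Perform the action of the first test that succeeds, and end the round. If none succeeds, **return** $\Upsilon$.

- *Repair test* $(s,j,\sigma)$, for each scale $s$, each $0\le j<J$ and each $\sigma=\pm1$:
  - Find $\tau\in\mathcal T_s$ maximizing $\sigma\,(\mu_{s,j}(u_\tau)-\mu_{s,j+1}(u_\tau))$. Succeed if the maximum exceeds $\theta_s$.
  - Action: $g_{s,j}\leftarrow g_{s,j}+\sigma\theta_su_\tau$ and $g_{s,j+1}\leftarrow g_{s,j+1}-\tfrac12\sigma\theta_su_\tau$.
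- *Climb test* $s$, for each scale $s$:
  - Find $\tau\in\mathcal T_s$ maximizing $\mu_{s,0}(u_\tau)$. Succeed if the maximum exceeds $\epsilon_s/2$.
  - Action: $\Upsilon\leftarrow\tau(\Upsilon)$.

**Return** $\Upsilon$.

---

**Fig. 1.** Code for WideAcc. Each maximization is a longest-path computation (Lemma 1), with ties broken deterministically.

**Theorem 1.** *Let $0<\epsilon,\delta\le\frac12$. WideAcc produces orderings $\Upsilon_0,\Upsilon_1,\dots,\Upsilon_k$, each a $\mathcal T(\mathcal P)$-neighbor of the one before, such that with probability at least $1-\delta$:*

1. *every step is a strict improvement:*
$$\mathrm C[\Upsilon_0]<\mathrm C[\Upsilon_1]<\dots<\mathrm C[\Upsilon_k];$$
2. *the last ordering is nearly optimal at every distance:*
$$\forall\tau\in\mathcal T(\mathcal P),\qquad \mathrm C[\Upsilon_k]\ \ge\ \mathrm C[\tau(\Upsilon_k)]-\epsilon\sqrt{\|\tau\|}.$$

*For every $\mathcal P$, it draws $O(\epsilon^{-2}\log^4\frac1\epsilon\,\log\frac n{\epsilon\delta})$ samples and makes $n$ derivations per sample. Its remaining work is polynomial in $n$, $|\mathcal P|$, $1/\epsilon$ and $\log(1/\delta)$.*

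For $\mathcal P=\mathcal P_{w,b}$ with constant $w$ and $b=O(\log n)$, the work is polynomial. The case $\|\tau\|=1$ then gives both conclusions of the theorem in [GS94], with asymptotically fewer samples and derivations. The steps themselves may use the larger neighborhood. If exponential time is acceptable, $\mathcal P$ can contain all subsets of $[n]$. The same number of samples then gives conclusion 2 against all $n!$ orderings.

## 4 Issues and Extensions

This section considers three ways one might hope to go further: larger neighborhoods, differently shaped neighborhoods, and fewer samples.

Let $\mathcal N=(\mathcal N_n)$ assign to each $n$ a set of permutations of $[n]$. A *learner for $\mathcal N$* is any procedure that satisfies the conclusions of [GS94] for this neighborhood. That is, with probability at least $1-\delta$ it outputs a strictly improving series $\Upsilon_0,\dots,\Upsilon_k$, possibly with $k=0$, such that
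$$\mathrm C[\Upsilon_k]\ge\mathrm C[\tau(\Upsilon_k)]-\epsilon\qquad\text{for all }\tau\in\mathcal N_n .$$
It may be randomized, and its steps need not lie in $\mathcal N_n$. It is *efficient* if, for $\delta=\frac13$, its running time is polynomial in $1/\epsilon$ and the size of the theory, counting each derivation as one step.

Run with $\epsilon/\sqrt n$ in place of $\epsilon$, WideAcc is an efficient learner for $\mathcal T_{w,b}$ whenever $w$ is constant and $b=O(\log n)$.

### 4.1 Larger Neighborhoods

By (1), an efficient learner can have $|\mathcal N_n|^{1/n}$ as large as any constant multiple of $\log n$. No other choice of neighborhood or algorithm is likely to exceed this order of growth.

**Theorem 2.** *Suppose $|\mathcal N_n|^{1/n}/\log n\to\infty$. If $\mathcal N$ has an efficient learner, then Independent Set on $v$-vertex graphs has circuits of size $2^{o(v)}$. This holds even if the learner works only when at most three hypotheses apply to each query.*

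Such circuits would refute the non-uniform Exponential Time Hypothesis, by the reductions of [IPZ01].

### 4.2 Alternative Transformations

Most natural families of transformations are *hereditary*: deleting an entry from a member of $\mathcal N_n$ and renumbering gives a member of $\mathcal N_{n-1}$. The *width* of a family is the supremum of the number of maximal intervals in a prefix of one of its members.

**Theorem 3.** *Let $\mathcal N$ be hereditary.*

1. *If its width is at most $w<\infty$, where $w\ge2$, then $\mathcal N_n\subseteq\mathcal T_{w,1}$, so WideAcc gives an efficient learner for $\mathcal N$.*
2. *If its width is infinite, then it has no efficient learner unless NP = RP. This holds for an absolute constant $\epsilon>0$, with at most three hypotheses applying to each query.*

For example, we can efficiently compete with every way of cutting the ordering into ten stretches and interleaving them. We cannot compete with every way of pulling a subset to the front.

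The number three cannot be lowered in Theorem 3. With at most two applicable hypotheses per query, accuracy is a linear ordering objective. That objective can be maximized in polynomial time over the separable permutations [TE09], which form a hereditary family of infinite width. The argument for Theorem 4(2) turns this into an efficient learner.

### 4.3 Sample Efficiency

**Theorem 4.**

1. *Let $1\le r\le n/2$, $\epsilon\le2^{-11}$ and $\delta\le\frac18$. Suppose $\mathcal N_n$ contains all products of at most $r$ disjoint adjacent transpositions. Then every learner for $\mathcal N$ needs $\Omega((r+\log\frac1\delta)/\epsilon^2)$ samples in the worst case.*
2. *Every $\mathcal T(\mathcal P)$ has a learner that uses $O((n+\log\frac1\delta)/\epsilon^2)$ samples, with work polynomial in $n$, $|\mathcal P|$, $1/\epsilon$ and $\log\frac1\delta$.*

The products in part 1 belong to $\mathcal T_{2,1}$ and have $\|\tau\|\le r$. Hence no procedure with $N$ samples can guarantee conclusion 1 of Theorem 1 together with a tolerance below a constant multiple of $\min(1,\sqrt{r/N})$ at distance $r$. This holds even for a procedure tuned to that one $r$ and given unlimited time. WideAcc achieves this tolerance for all $r$ simultaneously, up to logarithms.

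If a single tolerance $\epsilon$ is wanted across all of $\mathcal T_{w,b}$, the two parts determine the sample complexity up to constants: it is $\Theta((n+\log\frac1\delta)/\epsilon^2)$.

## 5 Conclusion

A learned ordering of defaults can be certified against far more than single moves. In polynomial time, and with a sample size logarithmic in $n$, WideAcc climbs to an ordering that competes with $(\Theta(\log n))^n$ rearrangements, at nearly the best possible tolerance for each distance. Under standard complexity assumptions this neighborhood size is maximal, and width decides which hereditary families are tractable. We have not determined the exact logarithmic factors in Theorem 1, or the largest tractable neighborhood when at most two hypotheses apply to each query.

## A Proof of Theorem 1

We treat efficiency first, then identify a high-probability event, and finally prove both conclusions on that event.

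### A.1 Efficiency

The sample size is $Bm$, which has the stated order. The algorithm needs only the verdicts on these samples and the values of each $g_{s,j}$ on its own batch. It runs $O(TB)$ tests.

The estimate $\mu_{s,j}(u)$ is a weighted sum of values of $u$, with weights $(1-g_{s,j}(q)+\operatorname{avg}g_{s,j})/m$. Each test is therefore an instance of the following lemma.

**Lemma 1.** *Given $\Upsilon$, $\mathcal P$, an integer $r\ge1$, and a list of queries with their verdicts and rational weights $\omega_q$ of either sign, we can maximize $\sum_q\omega_q\,c(\tau(\Upsilon),q)$ in polynomial time over the $\tau\in\mathcal T(\mathcal P)$ with at most $r$ runs.*

**Proof:** Form an acyclic graph with source $(\emptyset,-1,0)$ and nodes $(A,i,\rho)$, where $A\in\mathcal P$, $i\in A$ and $1\le\rho\le\min(r,n)$. A node records a prefix, its last entry, and the number of runs so far.

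For $j\notin A$, join $(A,i,\rho)$ to $(A\cup\{j\},\,j,\,\rho+\mathbf 1[j\ne i+1])$ if that node exists. Give this arc the weight $\frac12\sum\omega_q\,\nu(h_j,q)$, summed over the queries to which no hypothesis with position in $A$ applies.

Paths from the source to nodes with $A=[n]$ correspond exactly to the permitted $\tau$. The path for $\tau$ has weight $\sum_q\omega_q\,(c(\tau(\Upsilon),q)-\frac12)$. So a longest such path solves the problem. □

### A.2 The Good Event

For a batch $S$ and a function $g$, define
$$\Phi_S(g)=\operatorname{avg}_S(g)-E[g]-\tfrac12\operatorname{Var}_S(g).$$

**Lemma 2.** *If $g$ is fixed, $|g|\le\frac12$ and $t>0$, then $\Pr[\Phi_S(g)>3t/m]\le3e^{-t}$.*

**Proof:** Let $X=g-E[g]\in[-1,1]$. Since $e^{y-y^2}\le1+y$ for $y\ge-\frac12$, we have $E[e^{X/2-X^2/4}]\le1$. By independence and Markov's inequality,
$$\operatorname{avg}_S(X)-\tfrac12\operatorname{avg}_S(X^2)\le 2t/m$$
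except with probability $e^{-t}$. By Hoeffding's inequality, $(\operatorname{avg}_SX)^2\le t/(2m)$ except with probability $2e^{-t}$. The claim follows because
$$\Phi_S(g)=\operatorname{avg}_S(X)-\tfrac12\operatorname{avg}_S(X^2)+\tfrac12(\operatorname{avg}_SX)^2.\qquad\square$$

The runs of a permutation partition $[n]$ into intervals, so the permutation is determined by the ordered list of their first entries. Padding this list by repeating its last entry shows that $|\mathcal T_s|\le n^{4^{s+1}}$. Put $\ell_s=4^{s+1}\Lambda$. The parameters satisfy
$$4T|\mathcal T_s|\,e^{-\ell_s}\le\frac{\delta}{12B},\qquad m\theta_s^2\ge48\,\ell_s. \tag{2}$$

Fix a batch $S=S_{s,j}$ and condition on all the other batches. At most four tests read $S$. An action *involves* $S$ if it is triggered by one of these tests.

A *script* for $S$ is a list of triples, each consisting of a round number in $[T]$, a test that reads $S$, and a member of $\mathcal T_s$. The round numbers must increase. There are at most $(4T|\mathcal T_s|)^L$ scripts of length $L$.

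The *replay* of a script is the following modified execution. In a listed round, perform the action of the listed test with the listed transformation, without testing anything. In every other round, proceed as usual but skip the tests that read $S$.

An action changes $\Upsilon$ and the correction functions, viewed as functions on all queries, in a way that depends only on $\Upsilon$, the test and $\tau$. Hence a replay does not depend on $S$. For a script $\lambda$, let $g^\lambda$ be the function $g_{s,j}$ just after the last listed round, or $0$ if the replay stops before that round.

Replays have the following property:

> (R) Suppose the real execution acts in each of its first $t$ rounds, and $\lambda$ lists those of its $t$ actions that involve $S$. Then the replay of $\lambda$ agrees with the real execution through round $t$.

This follows by induction on rounds. In a listed round the two actions agree by construction. In an unlisted round, the first successful test does not read $S$, so it is also the first successful test among those that the replay runs.

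Let $G$ be the event that both of the following hold.

- **(G1)** For every batch $S=S_{s,j}$, and every script $\lambda$ for $S$ of length $L\ge1$ with $|g^\lambda|\le\frac12$,
$$\Phi_S(g^\lambda)\le3L\ell_s/m .$$
- **(G2)** For every $s$, every ordering $\Upsilon$ that begins a round in the replay of the empty script for $S_{s,J}$, and every $\tau\in\mathcal T_s$,
$$|\operatorname{avg}_{S_{s,J}}(u_\tau)-E[u_\tau]|\le\theta_s .$$

Conditional on the other batches, the functions in these statements are fixed. By Lemma 2 and (2), (G1) fails for a given batch with probability at most
$$3\sum_{L\ge1}\left(\frac{\delta}{12B}\right)^L\le\frac\delta{2B}.$$
By Hoeffding's inequality and (2), (G2) fails for a given $s$ with probability at most
$$2T|\mathcal T_s|\,e^{-m\theta_s^2/2}\le\frac{\delta}{12B}.$$
Therefore $\Pr[G]\ge1-\delta$. We assume $G$ from now on.

### A.3 The Two Conclusions

At any moment, let $K_s$ be the number of climbs made at scale $s$. Let $R_{s,j}$ be the number of repairs made between batches $j$ and $j+1$ of that scale, and put
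$$W_s=\sum_{j<J}2^jR_{s,j}.$$
We show by induction on actions that, for every $s$:

- **(I)** each climb at scale $s$ has increased $\mathrm C$ by more than $\epsilon_s/4$;
- **(II)** $W_s\le K_s$.

Both hold initially. Suppose they hold at the start of a round. Since $\mathrm C$ takes values in $[0,1]$, (I) gives
$$K_s<4/\epsilon_s\le8/\epsilon\le2^{J-1}.$$
Then (II) forces $R_{s,J-1}=0$. So no action has involved $S_{s,J}$, and $g_{s,J}=0$. By (R) and (G2), at the current ordering,
$$|\mu_{s,J}(u_\tau)-E[u_\tau]|\le\theta_s\qquad\text{for all } s \text{ and all }\tau\in\mathcal T_s. \tag{3}$$

*Case 1: every repair test fails.* Adjacent batches then agree within $\theta_s$ on all of $\mathcal T_s$. Together with (3), this gives
$$|\mu_{s,0}(u_\tau)-E[u_\tau]|\le(J+1)\theta_s=\epsilon_s/4\qquad\text{for all } s \text{ and all }\tau\in\mathcal T_s. \tag{4}$$
A climb at scale $s$ therefore gains more than $\epsilon_s/2-\epsilon_s/4$. This preserves (I), and a climb cannot violate (II).

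*Case 2: the round makes a repair at scale $s$.* Only (II) at this scale needs proof. We drop the subscript $s$ and consider the state just after the repair. We bound the potential
$$\Psi=\sum_{j=0}^J2^j\,\Phi_{S_j}(g_j)$$
from both sides.

For the lower bound, let $|u|\le1$ and let $\eta$ be real. Expanding the variance gives
$$\Phi_{S_j}(g_j+\eta u)-\Phi_{S_j}(g_j)\ \ge\ \eta\,(\mu_j(u)-E[u])-\eta^2/2 .$$
A repair uses $\eta=\sigma\theta$ on batch $j$ and $\eta=-\sigma\theta/2$ on batch $j+1$. The second batch has twice the weight in $\Psi$, so the terms $E[u]$ cancel. The repair thus raises $\Psi$ by at least
$$2^j\Big(\sigma\theta\,\big(\mu_j(u)-\mu_{j+1}(u)\big)-\tfrac34\theta^2\Big)\ \ge\ 2^j\theta^2/4 .$$
No other kind of action changes $\Psi$, which starts at zero. Hence
$$\Psi\ge\theta^2W/4 .$$

For the upper bound, the induction hypothesis shows that this scale has made at most $K+1\le5/\epsilon_s$ repairs. So every $g_j$ satisfies
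$$|g_j|\le \frac{5\theta}{\epsilon_s}=\frac5{4(J+1)}\le\frac12 .$$
Let $L_j$ count the actions that have involved $S_j$. Then $L_0=K+R_0$, $L_J=R_{J-1}$, and $L_j=R_{j-1}+R_j$ for $0<j<J$. It follows that $\sum_j2^jL_j=K+3W$.

By (R) and (G1), $\Phi_{S_j}(g_j)\le3L_j\ell/m$. This also holds when $L_j=0$, since then $g_j=0$. Using (2),
$$\Psi\le\frac{3\ell}{m}(K+3W)\le\frac{\theta^2}{16}(K+3W).$$
The two bounds give $4W\le K+3W$, which is (II). This completes the induction.

Conclusion 1 follows from (I). Each climb gains more than $\epsilon/8$, and by (II) there are no more repairs than climbs. So there are fewer than $16/\epsilon\le T$ actions, and the algorithm returns in a round in which every test fails. In that round, (4) and the failure of the climb tests give
$$E[u_\tau]\le\tfrac34\epsilon_s\qquad\text{for all }s\text{ and all }\tau\in\mathcal T_s. \tag{5}$$

Now let $\tau\in\mathcal T(\mathcal P)$. Conclusion 2 is trivial if $\|\tau\|=0$ or $\|\tau\|\ge\epsilon^{-2}$. Otherwise take the least $s\ge0$ with $\|\tau\|\le4^s$. Then $s\le s^*$ and $\epsilon_s\le\epsilon\sqrt{\|\tau\|}$.

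A move creates at most three new pairs of adjacent entries, so $\tau$ has at most $3\|\tau\|+1\le4^{s+1}$ runs. Thus $\tau\in\mathcal T_s$, and (5) gives conclusion 2. □ (Theorem 1)

## B Proofs of Theorems 2 and 3

Say that a position $z$ *shatters* a set $D\subseteq[n]\setminus\{z\}$ in $\mathcal N_n$ if, for every $X\subseteq D$, some $\tau\in\mathcal N_n$ lists $X$ before $z$ and $D\setminus X$ after $z$. We show that large neighborhoods shatter large sets, and that shattered sets encode Independent Set.

**Lemma 3.** *Let $d\ge1$. If no position shatters a set of size $d$, then $|\mathcal N_n|\le(100d)^n$.*

**Proof:** This is trivial for $n<d$. Otherwise, let $M(k)$ be the largest number of different orders that members of $\mathcal N_n$ induce on a $k$-element subset of $[n]$. We prove by induction that
$$M(k)\le(100d)^k\left(\frac d{25k}\right)^d\qquad\text{for }d\le k\le n. \tag{6}$$
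For $d\le k<2d$, this follows from $k!\le(2d)^k\le(100d)^k\,50^{-d}$.

Let $|Y|=k\ge2d$, and put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. An induced order on $Y$ is determined by the set $A$ of its first $k_1$ elements and the induced orders on $A$ and $Y\setminus A$. The set $A$ consists of the predecessors in $Y$ of some $z\in Y$.

The Sauer–Shelah lemma [Sau72] says that a family of subsets of a $p$-element set that shatters no $d$-element set has at most $\sum_{i<d}\binom pi$ members. Applying it for each $z$, the number of possible sets $A$ is at most
$$k\sum_{i<d}\binom{k-1}i=\sum_{i=1}^d i\binom ki\le d\left(\frac{ek}d\right)^d\le\left(\frac{2ek}d\right)^d .$$
Since $k_1,k_2\ge d$ and $k_1k_2\ge2k^2/9$, the induction hypothesis gives
$$M(k)\le(100d)^k\left(\frac{2ek}{d}\cdot\frac{d^2}{625\,k_1k_2}\right)^d\le(100d)^k\left(\frac{9e\,d}{625\,k}\right)^d .$$
As $9e<25$, this proves (6). Taking $k=n$ proves the lemma. □

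Write $\alpha(\Gamma)$ for the size of a largest independent set of a graph $\Gamma$.

**Lemma 4.** *Let $\Gamma=(V,E)$ have $v\ge1$ vertices, and let $0\le t\le v$ be an integer. Given a position $z$ and a set $D$ of size $v+1$ that it shatters, we can construct in time polynomial in $n$ a system $\langle\mathcal F,\mathcal H,\Upsilon_0\rangle$, a sampler for $P$, and a positive integer $Z\le8v+6|E|$, such that:*

- *at most three hypotheses apply to each query;*
- *if $\alpha(\Gamma)\le t$, then $\Upsilon_0$ is globally optimal;*
- *some $\tau\in\mathcal N_n$ has $\mathrm C[\tau(\Upsilon_0)]-\mathrm C[\Upsilon_0]=(\alpha(\Gamma)-t)/Z$.*

**Proof:** Let $\Upsilon_0=\langle h_1,\dots,h_n\rangle$, and identify $D$ with $V\cup\{o\}$, where $o$ is an extra element. For an arbitrary ordering $\Upsilon$ and $i\in D$, let $x_i=1$ if $h_z$ precedes $h_i$, and $x_i=0$ otherwise. Let $y_i$ be whichever of $x_i$ and $1-x_i$ vanishes at $\Upsilon_0$. Define
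$$f=y_o\Big(\sum_{i\in V}y_i-t\Big)-\sum_{ij\in E}y_iy_j .$$
Then $f(\Upsilon_0)=0$.

If $y_o=0$, then $f\le0$. If $y_o=1$, then $f\le\alpha(\Gamma)-t$, because deleting one endpoint of each edge inside $\{i\in V:y_i=1\}$ leaves an independent set. By shattering, every assignment to $y$ occurs at some $\mathcal N_n$-neighbor of $\Upsilon_0$. In particular, some neighbor has $f=\alpha(\Gamma)-t$.

It remains to realize $f$ as an accuracy. Expand
$$f=a_\emptyset+\sum_{I}a_I\prod_{i\in I}x_i ,$$
where $I$ ranges over subsets of $D$ of size one or two. The coefficients are integers, and $\sum_{I\ne\emptyset}|a_I|\le4v+3|E|$. Let $Z$ be the least power of two that is at least $4v+3|E|$.

For each nonempty $I$ with $a_I\ne0$, create a query of probability $|a_I|/Z$ to which only $h_z$ and the $h_i$ with $i\in I$ apply.

- If $a_I>0$, make $h_z$ right and the others wrong. The score is $\prod_{i\in I}x_i$.
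- If $a_I<0$, make $h_z$ wrong and the others right. The score is $1-\prod_{i\in I}x_i$.

Put the remaining probability on a query to which nothing applies. Then $\mathrm C[\Upsilon]-\mathrm C[\Upsilon_0]=f(\Upsilon)/Z$ for every ordering $\Upsilon$. □

Run a learner on this instance with $\delta=\frac13$. If $\alpha(\Gamma)\le t$, there is no strict improvement, so it returns $\Upsilon_0$ with probability at least $\frac23$. If $(\alpha(\Gamma)-t)/Z>\epsilon$, it returns a different ordering with probability at least $\frac23$. The learner therefore distinguishes these cases.

**Proof of Theorem 2:** Let $d_n$ be the largest size of a set shattered in $\mathcal N_n$. Lemma 3 gives $|\mathcal N_n|^{1/n}\le100(d_n+1)$, so $d_n/\log n\to\infty$.

Given a large $v$, take the least $n$ with $d_n\ge v+1$. Then $n>v$ and $d_{n-1}\le v$, so $\log n=o(v)$. Hard-wire a suitable $z$ and $D$, and run the learner on the instance of Lemma 4 with $\epsilon=1/(2Z)$. This decides whether $\alpha(\Gamma)>t$ by a randomized circuit of size $n^{O(1)}=2^{o(v)}$.

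There are only $2^{O(v^2)}$ inputs. After taking the majority of $O(v^2)$ runs, some fixed choice of the random bits is therefore correct on all of them. □ (Theorem 2)

**Proof of Theorem 3:** Part 1 follows from the definitions and Theorem 1.

For part 2, suppose the width is infinite. For each $k\ge1$, some member $\tau$ has a prefix $A$ with at least $2k$ maximal intervals. Let $z$ be the next entry of $\tau$ after this prefix. Since $z\notin A$, at least $k$ of the intervals lie on the same side of $z$. One side occurs for infinitely many $k$. Suppose it is the left; the other case is symmetric.

Given $d$, choose such a $\tau$ with $k>d$. There are positions
$$a_1<b_1<\dots<a_d<b_d<z$$
with $a_i\in A$ and $b_i\notin A$. Thus $\tau$ lists each $a_i$ before $z$ and each $b_i$ after $z$.

Given $X\subseteq[d]$, keep $z$, the $a_i$ with $i\in X$, and the $b_i$ with $i\notin X$. Delete all other entries and renumber. By heredity, the result is a member of $\mathcal N_{d+1}$, and it lists exactly $X$ before $d+1$. So position $d+1$ shatters $[d]$ in $\mathcal N_{d+1}$ for every $d$. Lemma 4 now applies with $n=v+2$, and needs no advice.

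There is a constant $\gamma>0$ for which it is NP-hard to distinguish $\alpha(\Gamma)\le t$ from $\alpha(\Gamma)\ge t+\gamma v$ in graphs of maximum degree three [BK99]. For these graphs, $Z\le17v$. An efficient learner with $\epsilon=\gamma/18$ would thus give NP ⊆ BPP, and hence NP = RP. □ (Theorem 3)

## C Proof of Theorem 4

**Part 1.** We hide one bit in the preferred order of each of $r$ pairs. A learner might avoid learning a bit by separating the pair, so that no adjacent transposition affects it. Additional "guard" queries rule this out.

Let $\Upsilon_0$ begin $\langle a_1,b_1,\dots,a_r,b_r\rangle$, followed by any remaining hypotheses. Put $\gamma=32\epsilon\le\frac1{64}$. For $\sigma\in\{\pm1\}^r$, define $P_\sigma$ on the following queries.

- Each $h\in\{a_i,b_i\}$ has a *guard* of probability $\frac1{4r}$. On it, $h$ is right, all hypotheses after pair $i$ in $\Upsilon_0$ are wrong, and no others apply.
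- Each pair has two queries $q_i^\pm$ of probabilities $\frac{1\pm\gamma\sigma_i}{4r}$, to which only that pair applies. On $q_i^+$, $a_i$ is right and $b_i$ is wrong. On $q_i^-$, the verdicts are reversed.

Neither the theory nor the correct answers depend on $\sigma$.

For an ordering $\Upsilon$, set $\hat\sigma_i=1$ if $a_i$ precedes $b_i$, and $\hat\sigma_i=-1$ otherwise. Let $\psi$ count the $i$ with $\hat\sigma_i\ne\sigma_i$, and let $\phi$ count the guards answered wrongly. Then
$$\mathrm C[\Upsilon]=\frac34+\frac{\gamma(r-2\psi)-\phi}{4r}.$$

Consider the output of a successful run. It is at least as accurate as $\Upsilon_0$, and $\mathrm C[\Upsilon_0]\ge\frac34-\frac\gamma4$. Hence $\phi\le2\gamma r$.

Call a pair *intact* if both its guards are answered correctly. At most $\phi$ pairs are not intact. If a hypothesis lies between the members of an intact pair, it must come from an earlier pair, and so its own guard is answered wrongly. Different intact pairs span disjoint stretches of the ordering, so at most $\phi$ intact pairs are non-adjacent. In total, at most $2\phi$ pairs are non-adjacent.

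Now transpose every adjacent pair with $\hat\sigma_i\ne\sigma_i$. This transformation lies in $\mathcal N_n$ and changes no guard's score. It gains at least $\gamma(\psi-2\phi)/(2r)$, and that gain is at most $\epsilon$. Therefore
$$\psi\le\frac{2r\epsilon}\gamma+4\gamma r\le\frac r8. \tag{7}$$
So for every $\sigma$, the learner satisfies (7) with probability at least $1-\delta$.

We finish with two standard testing bounds [Tsy09, Chapter 2]. Suppose the learner uses at most $N$ samples. If $\sigma$ and $\sigma'$ differ in $k$ coordinates, then
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{k\gamma}{2r}\ln\frac{1+\gamma}{1-\gamma}\le\frac{3k\gamma^2}{2r}.$$

For $k=1$, Pinsker's inequality bounds the total variation distance between the $N$-sample distributions by $\sqrt{3N\gamma^2/(4r)}$. Assouad's lemma then gives, for uniformly random $\sigma$,
$$E[\psi]\ge\frac r2\left(1-\sqrt{\frac{3N\gamma^2}{4r}}\right).$$
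By (7), $E[\psi]\le r/8+\delta r\le r/4$. Hence $N\ge r/(3\gamma^2)$.

Next, no output satisfies (7) for both $\sigma$ and $-\sigma$. The learner thus distinguishes them with each error probability at most $\delta$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-3N\gamma^2/2}$. Hence
$$N\ge\frac2{3\gamma^2}\ln\frac1{4\delta}.$$
Together, the two bounds prove part 1.

**Part 2.** We use the standard representation of a decision list as a threshold function. For $\Upsilon=\langle h_1,\dots,h_n\rangle$,
$$c(\Upsilon,q)=\tfrac12\,\mathbf 1[\text{no hypothesis applies to }q]+\mathbf 1\Big[\sum_i2^{-i}\nu(h_i,q)>0\Big].$$
The first term does not depend on $\Upsilon$. The second is a homogeneous halfspace in the vector of verdicts, and such halfspaces have VC dimension $n$.

For a class of VC dimension $n$, a sample of size $O((n+\log\frac1\delta)/\epsilon^2)$ estimates all means within $\epsilon/4$ with probability at least $1-\delta$ [AB99, Chapter 4]. On that event, every difference between the accuracies of two orderings is estimated within $\epsilon/2$.

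Using this one sample and Lemma 1, climb to the empirically best neighbor whenever its empirical gain exceeds $\epsilon/2$. There are fewer than $2/\epsilon$ climbs, and each is a true improvement. When the procedure stops, no neighbor has true gain above $\epsilon$. □ (Theorem 4)
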